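\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[Risk measures at many levels]{Calculating risk measures at many levels by importance sampling -- the sharp sample size for heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large one importance sample must be to give Value-at-Risk, or expected shortfall, at all levels between $p$ and $q$. We consider i.i.d.\ sampling, the usual plug-in estimators, and a loss satisfying the von Mises condition with tail index $\alpha$, where $\alpha>1$ for expected shortfall. As $p\to1$ and $T=\log\frac{1-p}{1-q}\to\infty$, the least sample size that gives accuracy within a factor $e^{\vep}$ with probability $1-\delta$ is asymptotic to $T\log(T/\delta)/J(\alpha\vep)$, with an explicit function $J$ for each risk measure. This holds uniformly for bounded $\vep$ and for $\delta$ bounded away from $1$. The lower bound applies to every sampling distribution, and the optimal one is asymptotically unique. Expected shortfall is the cheaper of the two risk measures: the ratio of sample sizes tends to $(\alpha-1)/(2\alpha-1)$ as $\vep\to0$. An explicit algorithm attains both bounds for a sum of a fixed number of i.i.d.\ non-negative terms with regularly varying density.
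\end{abstract}

\maketitle

\section{Introduction}

The risk in a heavy-tailed loss is seldom needed at one level only. Capital requirements, reinsurance layers and spectral risk measures depend on different parts of the tail. Importance sampling produces a weighted empirical distribution from which all of them can be read off, but the sampling distribution is normally tuned to a single level. Hult and Svensson \cite{HS} prove a functional central limit theorem for the importance sampling quantiles on a fixed interval of levels $[p,q]$, and then study efficiency at one level $p\to1$. These two parts of their paper suggest a question. How many samples does the whole interval cost when it is long and far out in the tail, and how should they be drawn?

We begin by making the question precise. Let $X$ be a random variable on a probability space $(\Omega,\mu)$, with distribution function $F$, tail $\Fb=1-F$ and density $f$. We assume the von Mises condition
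\begin{align}\label{eq:vm}
 \lim_{x\to\infty} xf(x)/\Fb(x)=\alpha\in(0,\infty),
\end{align}
and, whenever expected shortfall is considered, that $\alpha>1$. Levels are written as $1-e^{-t}$, so that Value-at-Risk and expected shortfall are
\begin{align*}
 Q_0(t)=Q(t)=F^\leftarrow(1-e^{-t}),\qquad Q_1(t)=e^t\int_t^\infty Q(s)e^{-s}ds.
\end{align*}
The interval $[p,q]$ corresponds to $t\in[a,b]$, and its length is $T=b-a=\log\frac{1-p}{1-q}$.

Let $\omega_1,\omega_2,\dots$ be independent with distribution $\nu$ on $\Omega$, and let $w=d\mu/d\nu$. If $\mu\not\ll\nu$, then $w$ is the density of the absolutely continuous part. Put
\begin{align*}
 \Fb_{\nu,N}(x)=\frac1N\sum_{i=1}^N w(\omega_i)\ind\{X(\omega_i)>x\}.
\end{align*}
The plug-in estimates are
\begin{align*}
 \Qh_0(t)=\Qh(t)=\inf\{x\ge0:\Fb_{\nu,N}(x)\le e^{-t}\},\qquad \Qh_1(t)=e^t\int_t^\infty \Qh(s)e^{-s}ds,
\end{align*}
and their errors over the interval are
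\begin{align*}
 D_j=\sup_{a\le t\le b}\big|\log\big(\Qh_j(t)/Q_j(t)\big)\big|,\qquad j=0,1.
\end{align*}
We look for the least $N$ such that $P(D_j>\vep)\le\delta$ for some $\nu$.

Theorem \ref{thm:main} shows that, as $a\to\infty$ and $T\to\infty$, this number is asymptotic to
\begin{align}\label{eq:Nstar}
 N_j^*=\frac{T\log(T/\delta)}{J_j(\alpha\vep)},
\end{align}
where $J_0$ and $J_1$ are the rate functions in \eqref{eq:rates}. The result is uniform in $0<\vep\le\vep_0$ and $0<\delta\le\delta_0$, for any fixed $\vep_0<\infty$ and $\delta_0<1$. It therefore covers accuracies finer than those of an asymptotic approximation of the tail, which is where simulation is needed. As $\vep\to0$,
\begin{align}\label{eq:small}
 N_0^*\sim\frac{T\log(T/\delta)}{\alpha^2\vep^2},\qquad N_1^*\sim\frac{\alpha-1}{2\alpha-1}\,N_0^*,
\end{align}
and $N_1^*\le(1-1/\alpha)N_0^*$ for every $\vep$. Thus, at high accuracy, the expected shortfall curve costs less than half as much as the Value-at-Risk curve, and the saving grows as the tail gets heavier. This includes the range $1<\alpha\le2$. For standard Monte Carlo the comparison is known to go the other way \cite{YY}. Finally, a sampling distribution that attains either bound must be close in total variation to $\nu^\circ$, where
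\begin{align}\label{eq:nucirc}
 \frac{d\nu^\circ}{d\mu}=\frac{\ind\{Q(a)<X\le Q(b)\}}{T\,\Fb(X)}.
\end{align}

The form \eqref{eq:nucirc} is not new. It is the $1/k$ ensemble of Hesselbo and Stinchcombe \cite{HeSt}, and it is essentially what the sensitivity sampling of Langberg and Schulman \cite{LS} prescribes for tail probabilities. For those, the general upper bound of Braverman, Feldman and Lang \cite{BFL} has the order $\vep^{-2}T\log(T/\delta)$, with an unspecified constant. What is added here is the exact constant for both risk measures, the matching lower bound for all $\nu$, and the uniqueness.

Glasserman and Juneja \cite{GJ} use mixtures to obtain logarithmic efficiency over a range of thresholds for light-tailed sums. Deo and Murthy \cite{DM} give black-box algorithms for both risk measures at one level. Beh and Morio \cite{BM} characterize the best sampling density for finitely many expectations, under criteria that depend on the covariance matrix. Variances do not decide our question; see Remark \ref{rem:var}. Hult and Nyquist \cite{HN} and Nyquist \cite{N} obtain large and moderate deviations for a fixed $\nu$ as $N\to\infty$, and the idea of measuring performance by the entropy cost of a misleading sample is taken from \cite{HN}. Chatterjee and Diaconis \cite{CD} find the sample size for a given $\nu$ on the logarithmic scale.

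Section 2 contains two lemmas on sums over Poisson processes. In Section 3 they are used to prove lower and upper bounds for the estimated tail and its integral. Section 4 transfers these bounds to the risk measures and contains the main theorem. Algorithms that attain the bound without knowledge of $F$ are given in Section 5.

\section{Poisson sums}

Write $\psi(x)=e^x-1-x$ and $H(r)=r\log r-r+1$ for $r\geq 0$. The two risk measures correspond to the probability densities
\begin{align*}
 k_0(u)=e^{-u},\qquad k_1(u)=(\alpha-1)e^{-u}(e^{u/\alpha}-1),\qquad u>0,
\end{align*}
which are set to zero for $u\le0$. For $z\in\R$, $x>-1$ and $y\ge0$ define
\begin{align}\label{eq:rates}
 \Lambda_j(z)=\int\psi(zk_j(u))du,\quad I_j(x)=\sup_z\{zx-\Lambda_j(z)\},\quad J_j(y)=I_j(e^{-y}-1).
\end{align}
If $\{u_i\}$ is a Poisson process of rate $\theta$, then $I_j$ is the Cram\'er rate function of $\theta^{-1}\sum_i k_j(u_i)-1$. For $j=0$ the sum has a generalized Dickman distribution. We drop the index $j$ when both cases are treated together.

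The function $A(z)=1+\Lambda'(z)=\int ke^{zk}du$ is smooth, has positive derivative, and maps $\R$ onto $(0,\infty)$. Hence
\begin{align}\label{eq:legendre}
 I'(A(z)-1)=z,\qquad I(A(z)-1)=\int H(e^{zk(u)})du.
\end{align}
For example, if $z>0$ solves $(1-e^{-z})/z=e^{-y}$, then
\begin{align*}
 J_0(y)=\int_0^z\frac{1-e^{-v}}{v}dv-(1-e^{-z}).
\end{align*}
Part (b) of the first lemma says that underestimation by a given factor has a rate no larger than overestimation by the same factor.

\begin{lem}\label{lem:rate}
{\rm(a)} $J$ is continuous, increasing and unbounded, and $xI'(x)/I(x)$ is bounded on compact subsets of $(-1,\infty)$. As $y\to0$, $J_0(y)\sim y^2$ and $J_1(y)\sim\frac{2\alpha-1}{\alpha-1}y^2$.

{\rm(b)} $I(e^y-1)\ge J(y)$ for $y\ge0$.

{\rm(c)} $J_0\le(1-1/\alpha)J_1$.
\end{lem}

\begin{proof}
(a) By \eqref{eq:legendre}, $I$ is smooth and strictly convex, with $I(0)=I'(0)=0$ and $I''(0)=1/\int k^2$. Here $\int k_0^2=\frac12$ and $\int k_1^2=\frac{\alpha-1}{2(2\alpha-1)}$. Letting $z\to-\infty$ in \eqref{eq:legendre} and using Fatou's lemma shows that $J$ is unbounded.

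(b) We use a comparison with the exponential distribution that is standard in reliability theory. Let $V$ be the value of $k$ at a random point with density $k$, so that $A(z)=Ee^{zV}$, and put $\kappa=EV$. The density of $V$ at $v\in(0,\sup k)$ is $\sum_{u:k(u)=v}|(\log k)'(u)|^{-1}$. It is non-decreasing because $k$ is log-concave. So $V$ has increasing hazard rate, and $E(V-v)_+\le\kappa P(V>v)$. For all real $z$ it follows that
\begin{align*}
 A(z)-1-\kappa z=z^2\int_0^\infty e^{zv}E(V-v)_+dv\le\kappa z(A(z)-1),
\end{align*}
that is, $A(z)(1-\kappa z)\le1$. Using this twice gives, for $z>0$,
\begin{align*}
 A(-zA(z))\le\frac1{1+\kappa zA(z)}\le\frac1{A(z)}.
\end{align*}
Define $z(y)$ by $A(z(y))=e^y$. The last display says that $|z(-y)|\le z(y)e^y$ for $y>0$. Thus $J'(y)=|z(-y)|e^{-y}\le z(y)e^y=\frac{d}{dy}I(e^y-1)$.

(c) With $\rho=1-1/\alpha$, $k_1$ is the convolution of $k_0$ with the density $\rho e^{-\rho u}$. Jensen's inequality gives $\Lambda_1(z)\le\int_0^\infty\psi(z\rho e^{-\rho u})du=\Lambda_0(\rho z)/\rho$. Hence $I_1\ge I_0/\rho$.
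\end{proof}

By (a), $J(y)$ is of exact order $y^2$ for bounded $y$. Moreover, on compact sets, a change of the argument of $I$ or $J$ by a factor $1+O(\eta)$ changes the value by a factor $1+O(\eta)$. We use these facts without further comment.

The second lemma is a form of Cram\'er's change of measure argument. It needs no moment condition beyond the mean, which is what allows arbitrary importance weights later.

\begin{lem}\label{lem:tilt}
Let $R$ be the sum of a function $\xi\ge0$ over a Poisson process with finite intensity measure $\Pi$, where $\int\xi\,d\Pi\le1$. Let $h\ge8$ and $\Delta\in(0,1)$. Suppose some function $r\ge0$ satisfies $\int H(r)d\Pi\le h$ and $\int\xi r\,d\Pi\le1-\Delta$. Then
\begin{align*}
 P\big(R\le1-\Delta(1-\sqrt{8/h})\big)\ge\tfrac34e^{-h-\sqrt{8h}}.
\end{align*}
\end{lem}

\begin{proof}
If $\Pi(\xi>0)\le h$, then $P(R=0)\ge e^{-h}$. Otherwise choose $z>0$ with $\int H(e^{-z\xi})d\Pi=h$. Let $P_z$ be the law of the process with intensity $e^{-z\xi}\Pi$. Under $P_z$, $R$ has mean $M=\int\xi e^{-z\xi}d\Pi$ and variance $v=\int\xi^2e^{-z\xi}d\Pi$. The function $s\mapsto H(s)+z\xi s$ is minimal at $s=e^{-z\xi}$. Comparing with $s=r$ and integrating gives $M\le1-\Delta$.

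For $x\ge0$ we have $x^2e^{-x}/2\le H(e^{-x})\le x(1-e^{-x})$. Therefore $z^2v\le2h$ and $h\le z(1-M)$, so that $2\sqrt v\le(1-M)\sqrt{8/h}$. The event $|R-M|\le2\sqrt v$ is thus contained in the event of the lemma. It has $P_z$-probability at least $3/4$, and on it
\begin{align*}
 dP/dP_z=e^{z(R-M)-h}\ge e^{-h-\sqrt{8h}}. &\qedhere
\end{align*}
\end{proof}

\section{Poisson sums and importance sampling}

From now on $\mu$ and $X$ are fixed and satisfy \eqref{eq:vm}. Limits are taken along an arbitrary sequence of values of $(a,T,\delta,\nu,N)$ and of a tolerance $y$ or $\vep$, subject to
\begin{align}\label{eq:regime}
 a\to\infty,\quad T\to\infty,\quad 0<\delta\le\delta_0<1,\quad 0<y\le y_0,\quad 0<\vep\le\vep_0.
\end{align}
Inequalities are meant to hold from some point of the sequence on, and $c,C$ are positive constants that do not change along it. We write $\ell=\log(T/\delta)$.

The variable $S=-\log\Fb(X)$ is standard exponential under $\mu$. Under the measure $dm=e^Sd\mu$ it is distributed according to Lebesgue measure on $(0,\infty)$. We describe $\nu$ by the function
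\begin{align*}
 G=Te^{-S}\,d\nu_{\rm ac}/d\mu,
\end{align*}
where $\nu_{\rm ac}$ is the part of $\nu$ that is absolutely continuous with respect to $\mu$. Then $\int G\,dm\le T$. On $\{w>0\}$ we have $d\nu=T^{-1}G\,dm$ and $we^S=T/G$. The distribution $\nu^\circ$ has $G=\ind\{a<S\le b\}$.

Let $\pi(x)=\int_x^\infty\Fb(v)dv$ and $\hat\pi(x)=\int_x^\infty\Fb_{\nu,N}(v)dv$. This section concerns the ratios
\begin{align*}
 Y_0(t)=\frac{\Fb_{\nu,N}(Q(t))}{\Fb(Q(t))},\qquad Y_1(t)=\frac{\hat\pi(Q(t))}{\pi(Q(t))}.
\end{align*}
Write $\mu_N(\varphi)=N^{-1}\sum_{i\le N}(w\varphi)(\omega_i)$. For large $t$ we have $Y_j(t)=\mu_N(\varphi_t)$ with $\varphi_t=e^Sk_{j,t}(S-t)$, where $k_{0,t}=k_0$ and
\begin{align*}
 k_{1,t}(u)=e^{-t-u}\big(Q(t+u)-Q(t)\big)/\pi(Q(t)),\qquad u>0.
\end{align*}
These are probability densities on $(0,\infty)$. By \eqref{eq:vm}, $Q(t+u)/Q(t)=e^{(1/\alpha+o(1))u}$ as $t\to\infty$, uniformly in $u>0$. By Karamata's theorem, $\pi(x)\sim x\Fb(x)/(\alpha-1)$. Hence, as $t\to\infty$,
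\begin{align}\label{eq:kernel}
 k_{j,t}(u)\le Ce^{-cu},\qquad \|k_{j,t}-k_j\|_1\to0.
\end{align}

We pass to Poisson samples by monotonicity. Let $N_\pm$ be Poisson with means $\lambda_\pm=(1\pm yT^{-1/4})N$, independent of $\{\omega_i\}$. Put $\mu^\pm(\varphi)=\lambda_\pm^{-1}\sum_{i\le N_\pm}(w\varphi)(\omega_i)$. Suppose that
\begin{align}\label{eq:large}
 Ny^2\ge cT(1+\log(1/\delta)).
\end{align}
By Chernoff's bound, $N_-\le N\le N_+$ except with probability $2e^{-Ny^2/(4\sqrt T)}=o(\delta)$. On this event,
\begin{align}\label{eq:sandwich}
 (1-yT^{-1/4})\mu^-(\varphi)\le\mu_N(\varphi)\le(1+yT^{-1/4})\mu^+(\varphi)\quad\text{for all }\varphi\ge0.
\end{align}

The lower bound comes first. As in the coupon collector problem, there are of order $T$ independent chances to fail. The entropy cost of thinning the sample above a level is linear in $\nu$, so its average over the levels can be bounded for all $\nu$ at once.

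\begin{prop}\label{prop:lower}
Fix $j\in\{0,1\}$ and $K\ge0$. Suppose that the event
\begin{align*}
 \mathcal E=\{|\log Y_j(t)|\le y\text{ for all }t\in[a+K,b-K]\}
\end{align*}
has probability at least $1-\delta$. Then $\Theta=NJ_j(y)/(T\ell)$ satisfies $\liminf\Theta\ge1$. If $\Theta\to1$, then $d_{\rm TV}(\nu,\nu^\circ)\to0$.
\end{prop}

\begin{proof}
Put $\Delta=1-e^{-y}$, which is of exact order $y$. Fix a small $\beta>0$ and then a sufficiently small $\eta>0$. The constants $C,C_1,C_2$ below depend only on $\alpha$ and $y_0$.

\emph{Step 1: localization.} For $L>0$ put $x_0=Q(t)$, $x_2=Q(t+L)$ and $x_1=(x_0+x_2)/2$. For $j=0$ and $j=1$, respectively, let
\begin{align*}
 \chi_t=\frac{\ind\{X>x_0\}-\ind\{X>x_2\}}{\Fb(x_0)},\qquad
 \chi_t=\frac{(X-x_0)_+-2(X-x_1)_++(X-x_2)_+}{\pi(x_0)}.
\end{align*}
In both cases $0\le\chi_t\le\varphi_t$, and $\chi_t$ vanishes outside the window $\{t<S\le t+L\}$. Also $\chi_t=\varphi_t+\sum_ic_i\varphi_{s_i}$, with at most two points $s_i\in[t,t+L]$. Since $\Fb$ and $\pi$ are regularly varying with negative index, we can fix $L$ so large that $\sum_i|c_i|\le\eta$ for all large $t$. Write
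\begin{align*}
 \tilde\varphi_t=\chi_t/\mu(\chi_t)=e^S\tilde k_t(S-t).
\end{align*}
Then $1-\eta\le\mu(\chi_t)\le1$, and $\|\tilde k_t-k\|_1\le3\eta$ by \eqref{eq:kernel}.

Let $t\in\mathcal T=[a+K,b-K-L]$. On $\mathcal E$ we have $\mu_N(\chi_t)-\mu(\chi_t)\ge-\Delta-\eta e^{y_0}\Delta$, and so
\begin{align}\label{eq:local}
 \mu_N(\tilde\varphi_t)\ge1-(1+C_1\eta)\Delta>0.
\end{align}
In particular each window contains a sample point. As $P(\mathcal E)>0$, this gives $N\ge cT$.

To prove the first claim, suppose that $\Theta\le1-4\beta$ along a subsequence. The hypothesis remains true when $y$ and $\delta$ are increased. Increase them until either $\Theta=1-4\beta$ or $(y,\delta)=(y_0,\delta_0)$. In both cases \eqref{eq:large} holds. It also holds if $\Theta\to1$. We may therefore assume \eqref{eq:large} for both claims.

\emph{Step 2: few windows are cheap to thin.} Choose $C_2$ so that $2z\sup k\le C_2\Delta$ whenever $z\ge0$ and $1-A(-z)\le\min\{2\Delta,1-e^{-y_0}/2\}$. Put
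\begin{align*}
 \Delta'=(1+(C_1+3C_2+1)\eta)\Delta,
\end{align*}
which is below this minimum for small $\eta$. Call $t\in\mathcal T$ \emph{cheap} if some measurable $r:\Omega\to[0,\infty)$ satisfies
\begin{align}\label{eq:cheap}
 |1-r|\le C_2\Delta,\quad \int k(S-t)(1-r)dm=\Delta',\quad \frac NT\int H(r)G\,dm\le(1-\beta)\ell.
\end{align}
We claim that the cheap points lie in a set of Lebesgue measure $o(T)$.

Let $t$ be cheap. Take $\Pi=\lambda_+\nu$, restricted to $\{w>0\}$, and $\xi=w\tilde\varphi_t/\lambda_+$. Then $\int\xi\,d\Pi\le1$ and $\int H(r)d\Pi\le h:=(1-\beta/2)\ell$, and
\begin{align*}
 \int\xi r\,d\Pi\le\int\tilde k_t(S-t)r\,dm\le1-\Delta'+3\eta C_2\Delta=1-(1+(C_1+1)\eta)\Delta.
\end{align*}
Since $\ell\to\infty$, Lemma \ref{lem:tilt} shows that with probability at least $e^{-(1-\beta/4)\ell}$,
\begin{align*}
 \mu^+(\tilde\varphi_t)\le1-(1+(C_1+1)\eta-o(1))\Delta.
\end{align*}
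Together with \eqref{eq:sandwich} this contradicts \eqref{eq:local}. For disjoint windows these events are independent. If there are $M$ cheap points at mutual distance at least $L$, then
\begin{align*}
 \delta\ge P(\mathcal E^c)\ge1-\exp\big(-M\delta T^{-1}e^{\beta\ell/4}\big)-o(\delta).
\end{align*}
As $\delta\le\delta_0<1$, it follows that $M=O(Te^{-\beta\ell/4})=o(T)$. Every cheap point is within distance $L$ of a maximal such family, which proves the claim.

\emph{Step 3: averaging.} Let $z>0$ solve $1-A(-z)=\Delta'$ and put $r_t=e^{-zk(S-t)}$. This function satisfies the first two conditions in \eqref{eq:cheap}. By \eqref{eq:legendre}, $H(r_t)dm/I(-\Delta')$ is a probability measure on $\Omega$. Denote its expectation by $E_t$, put $\Gb_t=E_tG$, and write $\langle\cdot\rangle$ for the average over $t\in[a,b]$. Fubini's theorem gives
\begin{align}\label{eq:avg}
 \langle\Gb_t\rangle\le T^{-1}\int G\,dm\le1.
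\end{align}
For small $\eta$ we have $I(-\Delta')\le(1+\beta)J(y)$, and hence
\begin{align}\label{eq:cost}
 \frac NT\int H(r_t)G\,dm\le(1+\beta)\Theta\ell\,\Gb_t.
\end{align}
By \eqref{eq:avg}, $\Gb_t\le1+\beta$ on a subset of $[a,b]$ of measure at least $\beta T/(1+\beta)$. If $\Theta\le1-4\beta$, all points of this set that lie in $\mathcal T$ are cheap. This contradicts Step 2 and proves the first claim.

\emph{Step 4: uniqueness.} Suppose $\Theta\to1$, and write $\beta=\kappa^2$. We thin less where $G$ is large and more where it is small. With $x=zk(S-t)$ put
\begin{align*}
 \sigma=\sgn(G-\Gb_t)-E_t\sgn(G-\Gb_t),\qquad r=r_t+\kappa\sigma H(r_t)/x,
\end{align*}
where $r=1$ if $x=0$. We have $|\sigma|\le2$, $H(r_t)\le x^2/2$ and $x\le C_2/2$. So $r\ge0$ and $|1-r|\le2x\le C_2\Delta$ for small $\kappa$. Since $E_t\sigma=0$, the second condition in \eqref{eq:cheap} also holds. From $\log s\le s-1$ we get
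\begin{align*}
 H(r)\le H(r_t)+(r-r_t)\log r_t+(r-r_t)^2/r_t\le(1-\kappa\sigma+C\kappa^2)H(r_t).
\end{align*}
Thus \eqref{eq:cost} holds for $r$, with $\Gb_t$ replaced by the non-negative number
\begin{align*}
 V_t=E_t[(1-\kappa\sigma+C\kappa^2)G]=(1+C\kappa^2)\Gb_t-\kappa E_t|G-\Gb_t|.
\end{align*}
By Step 2, both $\Gb_t$ and $V_t$ are at least $1-3\kappa^2$ outside a set of measure $o(T)$. With \eqref{eq:avg} this yields
\begin{align*}
 \langle(1-\Gb_t)_+\rangle\le3\kappa^2+o(1),\qquad \langle E_t|G-\Gb_t|\rangle\le(C+3)\kappa+o(1).
\end{align*}
The sum of the left sides is at least $\langle E_t(1-G)_+\rangle$. The bound $H(e^{-x})\le x^2/2$ shows that $\int_a^bH(r_t)dt\ge(1-o(1))I(-\Delta')$ on $\{a+\sqrt T<S\le b\}$. By Fubini's theorem,
\begin{align*}
 d_{\rm TV}(\nu,\nu^\circ)=\frac1T\int_{a<S\le b}(1-G)_+dm\le\langle E_t(1-G)_+\rangle+o(1).
\end{align*}
Since $\kappa$ is arbitrarily small, the proof is complete.
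\end{proof}

For the upper bound, $G$ should be close to $1$ in the mean and never very small. We call a sequence of sampling distributions \emph{flat} if for each $K\ge0$ there is $c>0$ such that
\begin{gather}
 G\ge c\,(1+(S-b)_+)^{-2}\quad\text{$\mu$-a.e.\ on }\{S>a-K\},\label{eq:flat1}\\
 \sup_{a-K\le t\le b+K}\int_{t<S\le t+1}(1-G)_+dm\to0.\label{eq:flat2}
\end{gather}
Flat sequences exist. Let $g$ be the probability density on $(0,\infty)$ with
\begin{align}\label{eq:g}
 g(t)\propto\big(1+\operatorname{dist}(t,[a-\sqrt T,b+\sqrt T])\big)^{-2}.
\end{align}
Its normalizing constant is asymptotic to $1/T$, so $G=Tg(S)$ is flat.

\begin{prop}\label{prop:upper}
Fix $j\in\{0,1\}$. Suppose the sampling distributions are flat and $\liminf NJ_j(y)/(T\ell)>1$. Then, for every fixed $K$, with probability $1-o(\delta)$,
\begin{align*}
 |\log Y_j(t)|<y\quad\text{and}\quad|\log Y_0(t)|<C_0y\quad\text{for all }t\in[a-K,b+K].
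\end{align*}
Here $C_0\geq 1$ depends only on $\alpha$ and $y_0$.
\end{prop}

\begin{proof}
Condition \eqref{eq:large} holds. Let $\theta=\lambda_\pm/T$ and $Y^\pm(t)=\mu^\pm(\varphi_t)$. By \eqref{eq:flat1}, $EY^\pm(t)=1$, and
\begin{align*}
 \log Ee^{z\theta(Y^\pm(t)-1)}=\theta\int G\,\psi\big(zk_{j,t}(S-t)/G\big)dm.
\end{align*}
We first show that the integral is at most $\Lambda(z)+o(1)z^2$, uniformly for bounded $z$ and $t\in[a-K,b+K]$.

The function $W\mapsto\psi(xW)/W$ has derivative $H(e^{xW})/W^2$. This is non-negative, and at most $Cx^2$ when $xW$ is bounded. Put $u=S-t$ and $W=\max(1,1/G)$. By \eqref{eq:flat1}, $W\le C(1+u)^2$ for $u>0$, so $Wk_{j,t}(u)$ is bounded by \eqref{eq:kernel}. Since $W-1=W(1-G)_+$, for $u>0$ we obtain
\begin{align*}
 G\,\psi(zk_{j,t}(u)/G)\le\psi(zk_{j,t}(u))+Cz^2e^{-2cu}(1+u)^2(1-G)_+.
\end{align*}
The last term has integral $o(1)z^2$, by \eqref{eq:flat2} and dominated convergence over unit intervals of $u$. Also $|\psi(zk_{j,t})-\psi(zk)|\le Cz^2|k_{j,t}-k|$, so \eqref{eq:kernel} gives the asserted bound.

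Fix a small $\eta>0$ and put $y'=(1-\eta)y$. The values of $z$ that attain $I(e^{\pm y'}-1)$ are $O(y)$. Chernoff's bound and Lemma \ref{lem:rate}(b) give
\begin{align*}
 P(|\log Y^\pm(t)|\ge y')\le2e^{-(1-o(1))\theta J(y')}\le2e^{-(1+\eta)\ell}.
\end{align*}
Let $\{t_i\}$ be a grid in $[a-K,b+K]$, starting at $a-K$, with a fixed mesh $h$ to be chosen. By a union bound, with probability $1-o(\delta)$,
\begin{align}\label{eq:grid}
 |\log Y^\pm(t_i)|<(1-\eta)y\quad\text{for all }i.
\end{align}
It remains to interpolate, with $h$ independent of $y$.

Let $j=0$. For $t\in[t_i,t_i+h]$,
\begin{align*}
 Y^\pm(t)-1=e^{t-t_i}\big(Y^\pm(t_i)-1-M_i(t)\big),\quad M_i(t)=e^{t_i}(\mu^\pm-\mu)(t_i<S\le t).
\end{align*}
The process $M_i$ is centered and has independent increments. We have $G\ge c$ on the range involved, and $\theta\ge c'\ell/y^2$. Fix $\eta'>0$. Doob's inequality for $e^{z\theta M_i}$, with $z=By$ and $z=-By$, gives
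\begin{align*}
 P\Big(\sup_{t_i\le t\le t_i+h}|M_i(t)|>\eta'y\Big)\le2\exp\big\{-\theta\big(B\eta'y^2-hc\,\psi(By/c)\big)\big\}.
\end{align*}
Take $B=3/(c'\eta')$, and then $h$ so small that $hc\,\psi(By/c)\le y^2/c'$ for all $y\le y_0$. The bound is then at most $2e^{-2\ell}$, and its sum over $i$ is $o(\delta)$. Outside these events, $|Y^\pm(t)-Y^\pm(t_i)|\le C(h+\eta')y$. For small $\eta'$ and $h$, \eqref{eq:grid} and \eqref{eq:sandwich} prove the case $j=0$.

Let $j=1$. By Lemma \ref{lem:rate}(a) there is $C_0\geq1$ with $J_0(C_0y)\ge J_1(y)$ for all $y\le y_0$. The case $j=0$, with tolerance $C_0y$, gives the claim for $Y_0$. For $t\in[t_i,t_i+h]$,
\begin{align*}
 Y_1(t_i)=\vartheta Y_1(t)+(1-\vartheta)\overline Y,\qquad \vartheta=\pi(Q(t))/\pi(Q(t_i))\ge1-Ch,
\end{align*}
where $\overline Y$ is a weighted average of $Y_0$ over $[t_i,t]$. By \eqref{eq:grid} and \eqref{eq:sandwich}, $|\log Y_1(t_i)|\le(1-\eta/2)y$. Hence $|Y_1(t)-Y_1(t_i)|\le Chy$, and the claim follows for small $h$.
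\end{proof}

For $j=0$ the two proofs use only that $S$ is exponential. They therefore give the sharp sample size for relative approximation of tail probabilities for every continuous $F$.

\section{Simultaneous calculation of risk measures for heavy tails}

We now show that an error $\vep$ in either risk curve corresponds to an error $\alpha\vep$ in $\log Y_j$. By \eqref{eq:vm} and Karamata's theorem, there is a sequence $\zeta\to0$ such that, for $x\ge Q(a/2)$,
\begin{itemize}
\item $xf(x)/\Fb(x)$ lies strictly between $(1-\zeta)\alpha$ and $(1+\zeta)\alpha$;
\item if $\alpha>1$, so does $1+x\Fb(x)/\pi(x)$.
\end{itemize}
Put $y_\pm=(1\pm\zeta)\alpha\vep$. We prove, for every sufficiently large fixed $K$, the two implications
\begin{gather}
 D_j\le\vep\ \Longrightarrow\ |\log Y_j|\le y_+\text{ on }[a+K,b-K],\label{eq:imp1}\\
 |\log Y_j|<y_-\text{ and }|\log Y_0|<K\text{ on }[a-K,b+K]\ \Longrightarrow\ D_j\le\vep.\label{eq:imp2}
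\end{gather}
We repeatedly use that, for $x\ge0$, $\Qh(t)\le x$ if and only if $\Fb_{\nu,N}(x)\le e^{-t}$.

\subsection{Value-at-Risk}

\begin{lem}\label{lem:var}
The implications \eqref{eq:imp1} and \eqref{eq:imp2} hold for $j=0$.
\end{lem}

\begin{proof}
By the choice of $\zeta$, $Q(t+y_-)<e^\vep Q(t)<Q(t+y_+)$ for $t\ge a/2$. Let $K\ge2\alpha\vep_0$. If $D_0\le\vep$ and $s\in[a+K,b-K]$, then $\Qh(s-y_+)\le Q(s)<\Qh(s+y_+)$. This means that $e^{-y_+}<Y_0(s)\le e^{y_+}$. Conversely, the hypothesis of \eqref{eq:imp2} gives $Q(t-y_-)<\Qh(t)\le Q(t+y_-)$ for $t\in[a,b]$, and so $D_0\le\vep$.
\end{proof}

\subsection{Expected shortfall}

By Fubini's theorem,
\begin{align}\label{eq:ru}
 \Qh_1(t)=\int_0^\infty\min\{1,e^t\Fb_{\nu,N}(x)\}dx=\min_{x\ge0}\{x+e^t\hat\pi(x)\}.
\end{align}
This is the formula of Rockafellar and Uryasev \cite{RU}. The minimum is attained at $\Qh(t)$, and at every $x\geq0$ with $\Fb_{\nu,N}(x)=e^{-t}$. Put $\pi_\pm(x)=e^{\pm\vep}\pi(e^{\mp\vep}x)$. In the same way,
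\begin{align}\label{eq:ru2}
 e^{\pm\vep}Q_1(t)=\min_{x\ge0}\{x+e^t\pi_\pm(x)\},
\end{align}
with the minimum at $e^{\pm\vep}Q(t)$. Differentiating $\log\pi_\pm(x)$ in $\vep$ and using the choice of $\zeta$, we get
\begin{align}\label{eq:pipm}
 y_-<\pm\log\big(\pi_\pm(x)/\pi(x)\big)<y_+,\qquad x\ge Q(3a/4).
\end{align}

\begin{lem}\label{lem:es}
Let $\alpha>1$. The implications \eqref{eq:imp1} and \eqref{eq:imp2} hold for $j=1$.
\end{lem}

\begin{proof}
Suppose $D_1\le\vep$. Since $Q_1\sim\frac\alpha{\alpha-1}Q$, we have $\Qh(a)\le\Qh_1(a)\le CQ(a)$. Since $\Qh$ is non-decreasing, for fixed $L$,
\begin{align*}
 \Qh(b)\ge\Qh_1(b-L)-e^{-L}\Qh_1(b)\ge\big(e^{-\vep_0-L/\alpha}-e^{\vep_0-L}-o(1)\big)Q_1(b).
\end{align*}
As $\alpha>1$, a large $L$ gives $\Qh(b)\ge cQ(b)$. Now let $K$ be large and $x=Q(s)$ with $s\in[a+K,b-K]$. Then $\Qh(a)\le x<\Qh(b)$, so $\Fb_{\nu,N}(x)=e^{-t}$ for some $t\in[a,b]$. Also $x=e^{-\vep}Q(t')$ for some $t'\in[a,b]$. By \eqref{eq:ru} and \eqref{eq:ru2},
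\begin{align*}
 x+e^t\hat\pi(x)&=\Qh_1(t)\le e^\vep Q_1(t)\le x+e^t\pi_+(x),\\
 x+e^{t'}\hat\pi(x)&\ge\Qh_1(t')\ge e^{-\vep}Q_1(t')=x+e^{t'}\pi_-(x).
\end{align*}
Thus $\pi_-(x)\le\hat\pi(x)\le\pi_+(x)$, and \eqref{eq:pipm} proves \eqref{eq:imp1}.

Under the hypothesis of \eqref{eq:imp2}, $\pi_-\le\hat\pi\le\pi_+$ on $[Q(a-K),Q(b+K)]$. Let $t\in[a,b]$. This interval contains $e^\vep Q(t)$ when $K$ is large, and inserting that point in \eqref{eq:ru} gives $\Qh_1(t)\le e^\vep Q_1(t)$. The bound on $Y_0$ shows that $Q(t-K)<\Qh(t)\le Q(t+K)$. Inserting $\Qh(t)$ in \eqref{eq:ru2} gives $e^{-\vep}Q_1(t)\le\Qh_1(t)$.
\end{proof}

\subsection{The required sample size}

\begin{thm}\label{thm:main}
Assume \eqref{eq:vm} and \eqref{eq:regime}. Let $j=0$, or let $j=1$ and $\alpha>1$. Let $N_j^*$ be given by \eqref{eq:Nstar}.

{\rm(i)} If $P(D_j>\vep)\le\delta$ for some sequence of sampling distributions $\nu$, then $\liminf N/N_j^*\ge1$. If in addition $N/N_j^*\to1$, then $d_{\rm TV}(\nu,\nu^\circ)\to0$.

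{\rm(ii)} If the sampling distributions are flat and $\liminf N/N_j^*>1$, then $P(D_j>\vep)=o(\delta)$.

{\rm(iii)} The least $N$ for which some $\nu$ gives $P(D_j>\vep)\le\delta$ is asymptotic to $N_j^*$. For $\alpha>1$ we have $N_1^*\le(1-1/\alpha)N_0^*$. The relations \eqref{eq:small} hold as $\vep\to0$.
\end{thm}

\begin{proof}
Take $y_0=2\alpha\vep_0$ and a large $K\ge C_0y_0$, and note that $J_j(y_\pm)\sim J_j(\alpha\vep)$. Part (i) follows from \eqref{eq:imp1} and Proposition \ref{prop:lower} with $y=y_+$. Part (ii) follows from \eqref{eq:imp2} and Proposition \ref{prop:upper} with $y=y_-$. Part (iii) follows from (i), (ii), the existence of flat sequences, and Lemma \ref{lem:rate}.
\end{proof}

Since $\delta_0$ is arbitrary, there is a cutoff. For fixed $\eta>0$ and $N\le(1-\eta)T\log T/J_j(\alpha\vep)$, the probability that $D_j\le\vep$ tends to $0$ uniformly in $\nu$. For $N\ge(1+\eta)T\log T/J_j(\alpha\vep)$ it tends to $1$ for flat $\nu$. The same distributions are optimal for both risk measures and for all $\vep$ and $\delta$.

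\begin{rem}
The theorem also gives the cost of whole classes of risk measures. The error $D_0$ is the largest logarithmic error among all positive, monotone, positively homogeneous functionals of the quantiles at levels in $[p,q]$. The error $D_1$ is the largest among all suprema of mixtures of expected shortfalls at levels in $[p,q]$. The latter are the coherent risk measures with a Kusuoka representation \cite{Ku} supported by $[p,q]$.
\end{rem}

\begin{rem}\label{rem:var}
Optimal variances do not imply an optimal sample size. Let $T\le N=o(T^2)$ and choose $B\to\infty$ with $NB^3=o(T^2)$. Start from $G=Tg(S)$. Lower $G$ to $T/(NB)$ on the set where $S$ is in the middle third of $[a,b]$ and has fractional part at most $B^2/T$. Move the mass so removed to $\{S<1\}$. Uniformly in $t\in[a,b]$,
\begin{align*}
 N\Var Y_j(t)=T\int k_{j,t}(S-t)^2G^{-1}dm-1
\end{align*}
is of order $T$ and changes by $O(NB^3/T)=o(T)$. However, the expected number of sample points in the modified set is asymptotic to $B/3$. One such point, with $S=s$, makes $Y_j(s-1)\ge cB$. By \eqref{eq:imp1}, $P(D_j\le\vep)\to0$. So for any such $N$ there is a sampling distribution that fails, although it has asymptotically the same variances as an optimal one.
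\end{rem}

\begin{rem}
Theorem \ref{thm:main} concerns i.i.d.\ samples and the plug-in estimators. It makes no claim about stratified, adaptive or conditional Monte Carlo. It is also a first order result. The relative error from Lemma \ref{lem:tilt} is of order $\ell^{-1/2}$, so the proof does not show that $N_j^*$ is numerically accurate for moderate $T$ and $\delta$.
\end{rem}

\section{Examples}

The choice $G=Tg(S)$ requires knowledge of $F$. We give two flat algorithms that do not. In both, $g$ is the density \eqref{eq:g}.

\subsection{Mixtures of rare event algorithms}

As in \cite{HS}, suppose we know a non-increasing function $U\sim\Fb$ and have sampling distributions $\nu_\lambda$ designed for the events $\{X>\lambda\}$. We assume that $\mu\ll\nu_\lambda$ on $\{X>\lambda\}$, and that $\nu_\lambda$ and its weight $w_\lambda$ depend measurably on $\lambda$. Put $u_t=\inf\{x\geq0:U(x)\le e^{-t}\}$, so that $\Fb(u_t)\sim e^{-t}$.

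\begin{prop}\label{prop:mix}
Suppose that $w_\lambda\le C\Fb(\lambda)$ on $\{X>\lambda\}$ for large $\lambda$, and that the relative error vanishes:
\begin{align*}
 \lim_{\lambda\to\infty}E_{\nu_\lambda}\big[w_\lambda^2\ind\{X>\lambda\}\big]/\Fb(\lambda)^2=1.
\end{align*}
Then the mixtures $\nu=\int\nu_{u_t}g(t)dt$ are flat.
\end{prop}

\begin{proof}
Put $\rho_t=e^{-t}/w_{u_t}$ on $\{X>u_t\}$. Fix $0<\eta<L$. For large $t$ we have $\{S>t+\eta\}\subset\{X>u_t\}$. Hence, $\mu$-a.e.\ on $\{S>a-K\}$,
\begin{align}\label{eq:mix}
 G\ge\int_\eta^LTg(S-v)e^{-v}\rho_{S-v}\,dv.
\end{align}
Since $\rho_t\ge c$, this gives \eqref{eq:flat1}.

Under $\mu(\,\cdot\mid X>\lambda)$ the variable $V=w_\lambda/\Fb(\lambda)$ has $EV\to1$ and $EV^{-1}\le1$. Thus $E(V+V^{-1}-2)\to0$, and $V\to1$ in probability. It follows that $\int_{S>t+\eta}(1-\rho_t)_+d\mu=o(e^{-t})$. By \eqref{eq:mix}, uniformly for $s\in[a-K,b+K]$,
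\begin{align*}
 \int_{s<S\le s+1}(1-G)_+dm\le\eta+e^{-L}+o(1)+e^{s+1}\int_{s-L}^{s+1}\int_{S>t+\eta}(1-\rho_t)_+d\mu\,dt.
\end{align*}
The last term tends to $0$. Letting $\eta\to0$ and $L\to\infty$ gives \eqref{eq:flat2}.
\end{proof}

Note that the estimator must use the likelihood ratio of the mixture $\nu$, and not that of the component that was drawn.

\subsection{Random walks}

Let $X=Z_1+\dots+Z_n$, where $n$ is fixed and the $Z_i$ are i.i.d.\ and non-negative, with a density $f_Z$ that is regularly varying with index $-\alpha-1$. Splitting the convolution integrals at $x/2$ and using dominated convergence gives $f\sim nf_Z$. Hence $\Fb\sim n\Fb_Z$, and \eqref{eq:vm} holds by Karamata's theorem. Generate a sample as follows.
\begin{itemize}
\item Draw an index $i$ uniformly from $\{1,\dots,n\}$ and a number $t$ from $g$.
\item Put $Z_i=F_Z^\leftarrow(1-e^{-t})$, and draw the other steps independently from $f_Z$.
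\end{itemize}
With $s_i=-\log\Fb_Z(Z_i)$ the weight is
\begin{align*}
 w=\Big(\frac1n\sum_{i=1}^ng(s_i)e^{s_i}\Big)^{-1}.
\end{align*}
For the Pareto steps $\Fb_Z(x)=(1+x)^{-\alpha}$ considered in \cite{HS}, the chosen step is $e^{t/\alpha}-1$ and $s_i=\alpha\log(1+Z_i)$.

\begin{prop}
These sampling distributions are flat. Hence they attain $N_0^*$ for every $\alpha>0$ and $N_1^*$ for every $\alpha>1$, in the sense of Theorem \ref{thm:main}{\rm(ii)}.
\end{prop}

\begin{proof}
Let $M=\max_iZ_i$ and $s_*=-\log\Fb_Z(M)$. Keeping one term in the sum gives
\begin{align*}
 G\ge Tg(s_*)\frac{\Fb(X)}{n\Fb_Z(M)}.
\end{align*}
Since $X/n\le M\le X$, the fraction is bounded below and $|s_*-S|$ is bounded when $X$ is large. This proves \eqref{eq:flat1}.

Fix $\eta\in(0,1)$ and consider $\{t<S\le t+1\}$ with $t\in[a-K,b+K]$. Where $M>(1-\eta)X$ we have $G\ge(1-\eta)^\alpha-o(1)$. Where $M\le(1-\eta)X$, two of the steps exceed $\eta Q(t)/n$. That part has $\mu$-measure $O(e^{-2t})$, and so $m$-measure $O(e^{-t})$. Letting $\eta\to0$ gives \eqref{eq:flat2}.
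\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} J.~Beh and J.~Morio. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831, 2026.

\bibitem{BFL} V.~Braverman, D.~Feldman and H.~Lang. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889, 2016.

\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28 (2018), 1099--1135.

\bibitem{DM} A.~Deo and K.~Murthy. Efficient black-box importance sampling for VaR and CVaR estimation. arXiv:2106.10236, 2021.

\bibitem{GJ} P.~Glasserman and S.~Juneja. Uniformly efficient importance sampling for the tail distribution of sums of random variables. \emph{Math. Oper. Res.} 33 (2008), 36--50.

\bibitem{HeSt} B.~Hesselbo and R.~B.~Stinchcombe. Monte Carlo simulation and global optimization without parameters. \emph{Phys. Rev. Lett.} 74 (1995), 2151--2155.

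\bibitem{HN} H.~Hult and P.~Nyquist. Large deviations for weighted empirical measures arising in importance sampling. \emph{Stochastic Process. Appl.} 126 (2016), 138--170.

\bibitem{HS} H.~Hult and J.~Svensson. Efficient calculation of risk measures by importance sampling -- the heavy tailed case. arXiv:0909.3335, 2009.

\bibitem{Ku} S.~Kusuoka. On law invariant coherent risk measures. \emph{Adv. Math. Econ.} 3 (2001), 83--95.

\bibitem{LS} M.~Langberg and L.~J.~Schulman. Universal $\vep$-approximators for integrals. \emph{Proc. 21st ACM--SIAM Symposium on Discrete Algorithms} (2010), 598--607.

\bibitem{N} P.~Nyquist. Moderate deviations for importance sampling estimators of risk measures. arXiv:1306.6588, 2013.

\bibitem{RU} R.~T.~Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk} 2 (2000), 21--41.

\bibitem{YY} Y.~Yamai and T.~Yoshiba. Comparative analyses of expected shortfall and value-at-risk: their estimation error, decomposition, and optimization. \emph{Monetary and Economic Studies} 20 (2002), 87--121.

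\end{thebibliography}

\end{document}
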